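# Phantom Cycles: The Flood Complex Is Inconsistent on Some Smooth Spheres in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Flood complex filters the Delaunay triangulation of a landmark set $L$ by the distance to a point cloud $X$. Recent examples with a few landmarks show that in $\mathbb R^3$ it can carry homology classes that vanish in the union of balls. We call them *phantoms* and show that smoothness and dense sampling do not remove them.

First, we construct a $C^\infty$ sphere in $\mathbb R^3$ on which $n$ uniform random landmarks almost surely produce $\Omega(n/\log n)$ independent long-lived phantom loops at every small fixed scale. This answers a question of Conti, Mosig García and Quercioli in the negative. Second, we construct a $C^\infty$ sphere on which the number of long-lived phantom loops tends to infinity for *all* data and landmarks converging to it. Third, we prove in every dimension and degree that, for $L=X$, a phantom present at radius $r$ is dead at radius $\sqrt{(R^2+r^2)/2}$, where $R$ is the largest enclosing radius of a Delaunay simplex. This bound is sharp in degree one in $\mathbb R^3$. It follows that the planar bottleneck bound $2d_H(X,L)$ extends to landmarks in general position in any dimension with the additional term $R/(2\sqrt2)$, and that this constant is optimal even for dense samples of smooth spheres.

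## 1 Introduction

Persistent homology describes a point cloud $X\subset\mathbb R^d$ through the unions $X_r$ of balls of radius $r$ around its points. To compute it for millions of points, Graf, Pellizzoni, Uray, Huber and Kwitt [1] introduced the Flood complex. It triangulates only a set $L$ of landmarks, and admits a Delaunay simplex once $X_r$ covers it. In the plane, its persistence diagrams lie within bottleneck distance $2d_H(X,L)$ of those of $X$. The proof uses a homotopy equivalence for $L=X$, which was conjectured in [1] to hold in every dimension.

Three recent preprints [2, 3, 4] refute the conjecture with four points in $\mathbb R^3$. Graf and Pellizzoni [2] and Campos and Ott [3] also show that, for $L=X$, the Flood diagram is the correct diagram together with extra bars in degrees $1,\dots,d-2$. In degree $d-2$, these bars have length at most $D/\sqrt6$, where $D$ is the largest diameter of a Delaunay simplex [2]. An example with seven landmarks shows that this constant is optimal in $\mathbb R^3$ for the corresponding bound with $L\subset X$. In the lower positive degrees, the bound of [2] is a radius at which the whole relevant skeleton has been flooded.

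These small examples do not say what happens when many landmarks sample a smooth surface. In that setting the known results are encouraging. If $L\subset X$ sample a manifold $M$ of positive reach, the homology of $M$ appears after a delay that is quadratic in the covering radius of $L$, plus the covering radius of $X$ [2, 4]. From that scale up to the reach, the persistent Betti numbers in degrees $0$ and $d-1$ are those of $M$. Conti, Mosig García and Quercioli [4, Section 1] leave open whether the same holds in the intermediate degrees. One may also ask whether some careful choice of landmarks near $M$ makes the diagrams converge.

**Contribution(s).** We answer both questions negatively, in degree one in $\mathbb R^3$. We construct (1) a smooth sphere on which random landmarks create nearly linearly many long false bars, born far below the reach, and (2) a smooth sphere on which every sequence of landmark sets converging to it creates unboundedly many. We then (3) bound the lifetime of such classes in all dimensions and degrees. Together, (2) and (3) determine exactly which intervals of positive radii an extra bar can contain when $L=X$ lies in the unit ball of $\mathbb R^3$. They also give the optimal correction term for the bottleneck bound of [1].

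## 2 Preliminaries

For a compact set $A\subset\mathbb R^d$, let $A_r=\{p:\operatorname{dist}(p,A)\le r\}$. We write $d_H$ for the Hausdorff distance and $d_B$ for the bottleneck distance. Balls are closed, and homology has coefficients in an arbitrary field. A *smooth sphere* is a $C^\infty$ submanifold of $\mathbb R^3$ diffeomorphic to $S^2$.

Let $X,L\subset\mathbb R^d$ be finite and nonempty. A *Delaunay cell* is the convex hull of the points of $L$ on the boundary of a ball whose interior misses $L$. These cells subdivide $\operatorname{conv}(L)$. In general position they form a triangulation $\mathrm{Del}(L)$. Otherwise, $\mathrm{Del}(L)$ denotes any triangulation with vertex set $L$ that refines the subdivision. We identify simplices and complexes with their realizations. The Flood complex is
$$\mathrm{Flood}_r(X,L)=\{\sigma\in\mathrm{Del}(L):\sigma\subset X_r\}.$$
Let $R(L)$ be the maximum, over $\sigma\in\mathrm{Del}(L)$, of the radius of the smallest ball containing $\sigma$.

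For $r\le s$, the persistent Betti number $\beta_k^{r,s}$ of a filtration is the rank of the map on $H_k$ from radius $r$ to radius $s$. It counts the bars that contain $[r,s]$. We write $\operatorname{dgm}_k(X)$ for the diagram of $(X_r)_{r\ge0}$, which is that of the Alpha filtration. We use three known facts.

- **(F1)** For $X$ in general position, $\operatorname{dgm}_k(\mathrm{Flood}(X,X))$ is the disjoint union of $\operatorname{dgm}_k(X)$ and the diagram of the module $\ker\big(H_k(\mathrm{Flood}_r(X,X))\to H_k(X_r)\big)$ ([2, Theorem 2], [3, Theorem 2.2]).
- **(F2)** $d_B\big(\operatorname{dgm}_k(\mathrm{Flood}(X,L)),\operatorname{dgm}_k(\mathrm{Flood}(X',L))\big)\le d_H(X,X')$ [1, Theorem 2].
- **(F3)** $d_B(\operatorname{dgm}_k(X),\operatorname{dgm}_k(X'))\le d_H(X,X')$ [5].

## 3 Phantom cycles

**Definition 1.** A *phantom* at radius $r$ is a class in the kernel of $H_k(\mathrm{Flood}_r(X,L))\to H_k(X_r)$. For $s\ge r$, let $\nu_k^{r,s}(X,L)$ be the dimension of the image of this kernel in $H_k(\mathrm{Flood}_s(X,L))$.

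The number $\nu_k^{r,s}$ is nondecreasing in $r$ and nonincreasing in $s$. It is a lower bound for the number of Flood bars containing $[r,s]$. In the setting of (F1), it counts exactly the extra bars containing $[r,s]$.

### 3.1 Intuition

Picture a shallow conical dish. A large ball resting in it touches it along a circle. Landmarks near this circle span long, almost horizontal Delaunay simplices, and the simplices from different circles lie on top of each other.

Now keep only a narrow H-shaped part of the dish. A Delaunay edge along the central bar of the H is flooded early. A flat tetrahedron spanning the four tips is flooded late, because it overhangs both gaps of the H. Take one such edge just above the tetrahedron and one just below, and join their ends. The resulting loop is thin, so it contracts in the union of balls. In the Flood complex it is trapped, because any filling must cross the tetrahedron or one of the gaps. Each further alternation of edges and tetrahedra traps another loop.

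### 3.2 Theoretical results

All proofs are in Appendix A. We begin with random landmarks.

**Theorem 2.** *For every $s\in(0,1/\sqrt2)$ there are a smooth sphere $M$ in the unit ball of $\mathbb R^3$ and a constant $\gamma>0$ with the following property. Let $L_n$ be the first $n$ points of an i.i.d. sequence that is uniform with respect to area on $M$. Then, almost surely, for all sufficiently large $n$,*
$$\nu_1^{r,s}(X,L_n)\ \ge\ \gamma\,\frac{r^2n}{\log n}$$
*holds for every $r\in[n^{-1/2}\log^2n,\ s]$ and every finite $X$ with $L_n\subset X\subset M$.*

Fix any $0<r\le t\le s$ with $t$ below the reach of $M$. Then $\beta_1^{r,t}(\mathrm{Flood}(X,L_n))=\Omega(n/\log n)$, although $H_1(M)=0$ and the covering radii tend to zero. This answers the question of [4]. Requiring general position does not change the answer; see the end of Appendix A.4.

The next result covers every rule whose landmarks converge to the surface. This includes farthest point sampling, as well as rules that know the surface.

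**Theorem 3.** *Let $0<r\le s$ satisfy $2s^2<1+r^2$. There is a smooth sphere $M$ in the unit ball of $\mathbb R^3$ with the following property. For every $N$ there is a $\delta>0$ such that all finite $X,L\subset\mathbb R^3$ with $d_H(X,M)\le\delta$ and $d_H(L,M)\le\delta$ satisfy*
$$\nu_1^{r,s}(X,L)\ge N.$$

For fixed $N$, the conclusion also holds for dense samples of any compact set within distance $\delta/2$ of $M$. The failure therefore occurs on an open set of shapes. The condition on $r$ and $s$ cannot be relaxed, by the following upper bound.

**Theorem 4.** *Let $L\subset X\subset\mathbb R^d$ be finite, let $R=R(L)$, and let $h=\max_{x\in X}\operatorname{dist}(x,\operatorname{conv}(L))$. If $0\le r\le s$ and*
$$2s^2\ \ge\ R^2+(r+h)^2,$$
*then $\nu_k^{r,s}(X,L)=0$ for all $k$. In particular, every phantom dies within time $(R+h)/\sqrt2$.*

For $1\le k<d-2$, the lifetime bound in [2, Proposition 13] is the largest enclosing radius of a $(k+1)$-simplex, which is at least $D/2$. Jung's theorem gives $R/\sqrt2<D/2$, so Theorem 4 improves on it when $h=0$. In degree $d-2$, it complements their bound $h+D/\sqrt6$.

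Theorems 3 and 4 give an exact dichotomy.

**Corollary 5.** *Let $0<r\le s$. As $X$ ranges over the finite subsets of the unit ball of $\mathbb R^3$ in general position,*
$$\sup_X\ \nu_1^{r,s}(X,X)=\begin{cases}\infty&\text{if }2s^2<1+r^2,\\ 0&\text{otherwise.}\end{cases}$$

They also show how far the planar guarantee [1, Corollary 4] extends.

**Corollary 6.** *(a) For finite $X,L\subset\mathbb R^d$ with $L$ in general position, and for all $k$,*
$$d_B\big(\operatorname{dgm}_k(\mathrm{Flood}(X,L)),\operatorname{dgm}_k(X)\big)\le 2d_H(X,L)+\frac{R(L)}{2\sqrt2}.$$
*(b) For every $0<\gamma<1/(2\sqrt2)$ there is a smooth sphere $M$ in the unit ball of $\mathbb R^3$ such that, for $k=1$, the left side is at least $\gamma$ for all finite $X,L$ sufficiently Hausdorff-close to $M$.*

In (b) we have $R(L)\le1+d_H(L,M)$. Hence the constant $1/(2\sqrt2)$ cannot be lowered, whatever multiple of $d_H(X,L)$ is allowed.

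## 4 Constructing phantom cycles

### 4.1 Stacks

Use coordinates $(x,y,z)$ and call $z$ the height. Fix $a,c>0$ with $a^2+c^2=1$, and put
$$A_1=(a,c,0),\quad A_2=(-a,c,0),\quad A_3=(-a,-c,0),\quad A_4=(a,-c,0),\quad U_\pm=(0,\pm1,0).$$
Let $J$ be the segment $[U_-,U_+]$. Let $Q$ be the union of the two upward vertical rays that start at $p_\pm=(\pm a,0,0)$.

Fix $0<\eta<a/4$. A *thread* is an edge with one end within distance $\eta$ of each of $U_-$ and $U_+$. A *plate* is a nondegenerate tetrahedron with one vertex within distance $\eta$ of each $A_i$. A *stack of size $N$* is a sequence $T_0,\Pi_1,T_1,\dots,\Pi_N,T_N$ of threads $T_i$ and plates $\Pi_i$, in which all points of each member are strictly higher than all points of the preceding member.

**Lemma 7.** *Let $X,L\subset\mathbb R^3$ be finite, $0<\varepsilon\le\eta$ and $r\le s$. Suppose that $\mathrm{Del}(L)$ contains a stack of size $N$, and let $H$ be the convex hull of its threads. Suppose also that*

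1. *$\operatorname{dist}(Q,X)>s+2\eta$;*
2. *$H_\varepsilon\subset X_r$;*
3. *every segment joining two thread ends near $U_+$, or two near $U_-$, lies in $L_\varepsilon$.*

*Then $\nu_1^{r,s}(X,L)\ge N$.*

Graf and Pellizzoni [2, Lemma 11 and Figure 1] identified the basic obstruction, a tetrahedron whose uncovered part is disconnected. Our task is to force many such tetrahedra, separated by flooded edges, in a dense sample. Long Delaunay simplices near circles of tangency are familiar from work on sampled cylinders [6, 7].

### 4.2 Forcing Delaunay simplices

For random landmarks, we find a stack by inspecting many disjoint bands of the surface. For arbitrary landmarks, we use the following lemma. It rests on the standard variational property of Delaunay triangulations [8].

**Lemma 8.** *Let $M\subset\mathbb R^d$ be compact, and let $B$ be a ball such that $V=B\cap M$ is a nonempty, affinely independent subset of $\partial B$. For every $\varepsilon>0$ there is a $\delta>0$ such that, if $L$ is finite and $d_H(L,M)\le\delta$, then $\mathrm{Del}(L)$ contains a simplex with $|V|$ vertices, one within distance $\varepsilon$ of each point of $V$.*

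### 4.3 The base surface

Let $Y$ be the H-shaped tree formed by $J$ and the two arcs $\{x^2+y^2=1,\ |x|\le a,\ z=0\}$. It contains the points $A_i$ and $U_\pm$. A point $P$ on the arcs satisfies
$$\|P-p_\pm\|^2=1+a^2\mp2ax\ge1-a^2=c^2.\tag{1}$$

For every $\mu>0$ there is a smooth sphere $S\subset Y_\mu\cap\{z\le0\}$ that contains a neighborhood of $Y$ in the plane $z=0$, and that is transverse to the plane $x=0$ and to the unit sphere. To obtain it, take a thin smooth disc $\Delta$ around $Y$ in the plane, and round the edges of the boundary of $\Delta\times[-\mu/2,0]$. By Sard's theorem, a small translation in $x$ followed by a small dilation gives transversality. We call $S$ a *$\mu$-pancake*. Both of our surfaces are vertical deformations of a pancake.

## 5 Discussion

In degree one in $\mathbb R^3$, dense sampling of a smooth closed surface does not make Flood persistence consistent. A long bar can be a phantom, even if it is born almost at the sampling scale. Fine discretization of the simplices does not remove the effect. If the discretization of [1, Section 4.1] has error at most $\varepsilon\le s-r$, the discretized complex at radius $t$ lies between $\mathrm{Flood}_t$ and $\mathrm{Flood}_{t+\varepsilon}$. It therefore has at least $\nu_1^{r,s}$ bars containing $[r,s-\varepsilon]$.

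Our surfaces are specially designed, and we make no claim about how often long phantoms occur in real data. Theorem 2 uses contact of infinite order with a plane. Theorem 3 is stable under perturbation for each fixed $N$, but we do not claim that its radius $r$ lies below the reach. We leave open whether Theorem 4 is sharp in degrees $k\ge2$, and whether $n$ landmarks in the unit ball of $\mathbb R^3$ can produce superlinearly many phantoms of a fixed lifetime.

---

# Supplementary Material

## A Proofs

The conditions $s<1/\sqrt2$ and $2s^2<1+r^2$ are preserved when all radii are multiplied by a factor close to $1$. By rescaling, it therefore suffices in Theorems 2 and 3 to construct $M$ inside a ball of radius arbitrarily close to $1$.

### A.1 Proof of Lemma 7

**Cycles.** We first recall the Voronoi path argument of [9]. Suppose that $v,v'\in L$ and $[v,v']\subset L_\varepsilon$. For each point $w$ of the segment, the landmarks nearest to $w$ are within distance $\varepsilon$ of it. They are the vertices of a Delaunay cell, so they are connected by Delaunay edges within that cell. The closed Voronoi cells cover the connected segment. Hence $v$ and $v'$ are joined by an edge path whose vertices, and so also whose edges, lie in the convex set $[v,v']_\varepsilon$.

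For $1\le i\le N$, use assumption 3 to join the ends of $T_i$ to the corresponding ends of $T_0$ by such paths. Together with $T_i$ and $T_0$, they form a 1-cycle $\zeta_i$. The two paths lie within distance $2\eta$ of $U_\pm$. The cycle lies in the convex set $H_\varepsilon\subset X_r$, so it belongs to $\mathrm{Flood}_r(X,L)$ and is a phantom.

**Linking curves.** The midpoints of two opposite edges of $\Pi_j$ are within distance $\eta$ of $p_-$ and $p_+$. Choose interior points $q_j^\pm$ of $\Pi_j$ within distance $2\eta$ of $p_\pm$. Let $W_j$ be the vertical trapezoid with bottom side $[q_j^-,q_j^+]$ and with a horizontal top side higher than all of $X_s\cup L$.

By assumption 1, the vertical sides of $W_j$ miss $X_s$, and so does the top side. In particular $\Pi_j\not\subset X_s$, so the interior of $\Pi_j$ is disjoint from $\mathrm{Flood}_s(X,L)$. This interior contains the bottom side. Thus $\partial W_j$ misses $\mathrm{Flood}_s(X,L)$, and the linking number with $\partial W_j$ defines a linear functional on $H_1(\mathrm{Flood}_s(X,L))$.

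**Independence.** The linking number of $\zeta_i$ with $\partial W_j$ is its signed number of crossings of $W_j$. Since $W_j\subset\{|y|\le2\eta\}$ and $\eta<1/4$, the connecting paths miss $W_j$.

Project to the $xy$-plane. Each thread runs from $y\le-1+\eta$ to $y\ge1-\eta$ inside $\{|x|\le\eta\}$. The bottom side of $W_j$ runs from $x\le-a+2\eta$ to $x\ge a-2\eta$ inside $\{|y|\le2\eta\}$. As $4\eta<a<1$, these projections cross exactly once, and transversally. A thread therefore crosses $W_j$ once if it is higher than $\Pi_j$, and misses it otherwise.

The linking number of $\zeta_i$ with $\partial W_j$ is thus $\pm1$ for $i\ge j$ and $0$ for $i<j$. This triangular matrix is invertible over every field, so $\zeta_1,\dots,\zeta_N$ are independent in $H_1(\mathrm{Flood}_s(X,L))$. ∎

### A.2 Proof of Lemma 8

We may assume that the $\varepsilon$-balls around the points of $V$ are disjoint. It suffices to prove the conclusion for large $n$ along any sequence $L_n$ with $d_H(L_n,M)\to0$.

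Choose points of $L_n$ converging to the points of $V$, and let $\alpha_n$ be the uniform probability measure on them. Its mean lies in a simplex $\sigma_n\in\mathrm{Del}(L_n)$. The barycentric coordinates of the mean define a probability measure $\alpha_n'$ on the vertices of $\sigma_n$, with the same mean.

The power function of a ball is the squared distance to its center minus its squared radius. Let $\pi$ be that of $B$, and let $\pi_n$ be that of an empty circumscribed ball of $\sigma_n$. Then $\int\pi_n\,d\alpha_n'=0\le\int\pi_n\,d\alpha_n$. The function $\pi-\pi_n$ is affine, so it has the same integral under both measures. Hence
$$\int\pi\,d\alpha_n'\le\int\pi\,d\alpha_n\longrightarrow0.$$

Any weak subsequential limit of $\alpha_n'$ is supported on $M$. There $\pi\ge0$, with equality only on $V$, so the limit is supported on $V$. Its mean is the barycenter of $V$, so by affine independence it is the uniform measure on $V$. By compactness, $\alpha_n'$ converges to this measure. For large $n$, the simplex $\sigma_n$ thus has a vertex within distance $\varepsilon$ of each point of $V$. These vertices span the required face. ∎

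### A.3 Proof of Theorem 3

**Parameters.** The assumptions imply $r\le s<1$. Choose $c>\max\{s,1/\sqrt2\}$ with $2c^2<1+r^2$, and put
$$a=\sqrt{1-c^2},\qquad m=\sqrt{c^2-a^2}\in(0,r),\qquad\kappa=m/4.$$
Choose $\eta>0$, as small as we please, with $4\eta<a$, $m+4\eta<r$ and $s+4\eta<c$.

**The dish.** Write $\rho=\sqrt{x^2+y^2}$, and fix $\rho_*\in(m,1)$. On the disc $\rho\le2$, define a smooth radial function $u_0$ that equals $-m\sqrt{1-\rho^2}$ for $\rho\le m$, equals $\kappa(\rho-1)$ for $\rho\ge\rho_*$, and is a pointwise convex combination of the two in between. Then $u_0\le\kappa(\rho-1)$ everywhere.

Let $\hat Y$ be the graph of $u_0$ over $Y$. It lies in the lower half of the unit ball, and $J\subset\hat Y_m$. A point of $\hat Y$ over $J$ has squared distance $a^2+y^2+u_0^2\ge a^2+m^2=c^2$ from $p_\pm$. Together with (1) and $\hat Y\subset\{z\le0\}$, this gives $\operatorname{dist}(Q,\hat Y)\ge c$.

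Our surface will be
$$M=\{(x,y,z+u(x,y)):(x,y,z)\in S\},$$
where $u$ is smooth and $|u-u_0|\le\eta/2$. We fix a pancake $S$ so thin that $d_H(M,\hat Y)\le\eta$ for every such $u$. Then $M$ is a smooth sphere in the ball of radius $1+\eta$. It lies on or below the graph of $u$, and contains the part of that graph over a fixed neighborhood of $Y$.

**The balls.** Choose $\rho_0<\rho_1<\cdots$ converging to $1$, with $\rho_0>\max\{\rho_*,1/2,1-\eta/4\}$. Take $\rho_0$ so close to $1$ that the above neighborhood contains $tA_i$ and $tU_\pm$ for all $t\in[\rho_0,1]$.

Let $B_j$ be the ball inscribed in the cone $\{z\ge\kappa(\rho-1)\}$ that touches its boundary along the circle $\rho=\rho_j$. Its radius $\rho_j\sqrt{1+\kappa^2}/\kappa$ lies in $(2,2/\kappa)$. Over $\rho\le2$, its lower hemisphere is the graph of a function $f_j(\rho)$ with $f_j''\ge\kappa/2$. Hence
$$f_j(\rho)-\kappa(\rho-1)=k_j(\rho)\,(\rho-\rho_j)^2,\qquad k_j\text{ smooth},\quad k_j\ge\kappa/4.\tag{2}$$

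We specify a set $V_j$ on this hemisphere by its projection to the plane:

- for even $j$, the projection consists of $\rho_jU_-$ and $\rho_jU_+$;
- for odd $j$, it consists of $(\rho_j+\varepsilon_j)A_1$, $\rho_jA_2$, $\rho_jA_3$ and $\rho_jA_4$, with $\varepsilon_j>0$ chosen below.

Each $V_j$ is affinely independent. For odd $j$, this holds because three of its points span a horizontal plane and the remaining one is higher.

**Prescribing the contact sets.** For odd $j$, choose a closed disc $\Delta_j$ centered at $\rho_jA_1$ that lies in $\{\rho_{j-1}<\rho<\rho_{j+1}\}$ and misses $\rho_jA_2,\rho_jA_3,\rho_jA_4$. These discs are pairwise disjoint. By (2), there is a $\gamma_j>0$ such that $f_i-u_0\ge\gamma_j$ on $\Delta_j$ for all $i\ne j$. Let $\psi_j$ be a smooth function supported in $\Delta_j$ and equal to $1$ near its center. Put
$$e_j=k_j(\rho)\big[(\rho-\rho_j)^2-(\rho-\rho_j-\varepsilon_j\psi_j)^2\big].$$
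This function is supported in $\Delta_j$ and tends to $0$ in $C^\infty$ as $\varepsilon_j\to0$. Choose $\varepsilon_j>0$ so small that
$$\|e_j\|_{C^j}\le2^{-j}\eta/4,\qquad |e_j|<\gamma_j,\qquad\psi_j\big((\rho_j+\varepsilon_j)A_1\big)=1,\qquad f_j(\rho_j+\varepsilon_j)<\kappa(\rho_{j+1}-1).$$
By the first condition, $u_1=u_0+\sum_{j\text{ odd}}e_j$ is smooth. By the last, all points of $V_{j+1}$ are strictly higher than all points of $V_j$, for every $j\ge0$.

Fix any $j\ge0$ and compare $u_1$ with $f_j$.

- Outside all discs, $u_1=u_0\le f_j$, with equality exactly where $\rho=\rho_j$.
- On $\Delta_i$ with $i\ne j$, we have $u_1<f_j$, because $|e_i|<\gamma_i$.
- On $\Delta_j$, if $j$ is odd, $f_j-u_1=k_j(\rho)(\rho-\rho_j-\varepsilon_j\psi_j)^2\ge0$, with equality at $(\rho_j+\varepsilon_j)A_1$.

Let $Z$ be the closed set consisting of the projections of all the $V_i$ and their six limit points on $\rho=1$. The comparison shows that $u_1\le f_j$ everywhere, and that on $Z$ equality holds exactly at the projection of $V_j$.

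Choose a smooth function $0\le\varphi\le\eta/4$ with zero set exactly $Z$, and put $u=u_1-\varphi$. Then $u\le f_j$, with equality exactly at the projection of $V_j$. Since $B_j$ lies on or above its lower hemisphere,
$$B_j\cap M=V_j\quad\text{for all }j\ge0.$$

**Conclusion.** The sets $V_0,\dots,V_{2N}$ span a stack of size $N$ whose vertices are within distance $\eta/2$ of the points $A_i$ and $U_\pm$. Apply Lemma 8 to these finitely many sets. For small $\delta$, it gives a stack of size $N$ in $\mathrm{Del}(L)$.

Take also $\delta\le\eta$, so that $d_H(X,\hat Y)\le2\eta$. We check the assumptions of Lemma 7 with $\varepsilon=\eta$. First, $\operatorname{dist}(Q,X)\ge c-2\eta>s+2\eta$. Second, $H_\eta\subset J_{2\eta}\subset X_{m+4\eta}\subset X_r$. Third, a segment between two thread ends on the same side has length at most $2\eta$, so it lies in $L_\eta$. Hence $\nu_1^{r,s}(X,L)\ge N$. ∎

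### A.4 Proof of Theorem 2

**The surface.** Take $a=c=1/\sqrt2$, so that $\operatorname{dist}(Q,Y)\ge1/\sqrt2$ by (1). Fix $\mu>0$, as small as we please, with $s+4\mu<1/\sqrt2$, and fix a $\mu$-pancake $S$.

For $P=(x,y,z)$ write $\xi=1-\|P\|^2$. Let $\theta$ be a smooth function with $\theta(0)=0$ and $\min\{t^2,1\}\le\theta(t)\le1$. For a small $\kappa\in(0,\mu]$ and for $\xi>0$, put
$$E(\xi)=\kappa e^{-1/\xi^2},\qquad\Lambda(P)=E(\xi)\,\theta\big(xe^{1/\xi}\big).$$
Let both functions vanish for $\xi\le0$. On bounded sets, each derivative of $\Lambda$ is $O(e^{-1/\xi^2+C/\xi})$ as $\xi\downarrow0$, for some constant $C$. So $\Lambda$ is smooth.

For small $\kappa$, the map $\Psi(P)=(x,y,z+\Lambda(P))$ is a diffeomorphism of $(-3,3)^3$ onto an open set containing $S$. Define $M=\Psi^{-1}(S)$. Since $0\le\Lambda\le\mu$ and $\Lambda=0$ on $Y$, this smooth sphere satisfies
$$Y\subset M\subset Y_{2\mu},\qquad -z\ge\Lambda(P)\ \text{ on }M.\tag{3}$$
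The map $\Psi$ preserves $x$ and agrees with the identity to first order on the unit sphere. Hence $M$ is transverse to the plane $x=0$ and to the unit sphere.

Write $\ell=\log n$ and $\Sigma=\{z=-E(\xi)\}$. Call $P$ *regular* if $|x|\ge n^{-3}$. For regular $P$,
$$\Lambda(P)=E(\xi)\ \text{ if }\xi\le\tfrac1{3\ell},\qquad\Lambda(P)\ge\kappa e^{-9\ell^2-6\ell}\ \text{ if }\xi>\tfrac1{3\ell}.\tag{4}$$
From now on $n$ is large. Implied constants do not depend on $n$, on $r$ or on the parameter $\xi_0$ below.

**Bands.** Fix $\xi_0\in[\frac1{5\ell},\frac1{4\ell}]$, and define on $\mathbb R^3$
$$\tau=n(\xi-\xi_0),\qquad F=\frac{2n^2}{E''(\xi_0)}\Big(-z-E(\xi_0)-E'(\xi_0)(\xi-\xi_0)\Big).$$
The *band* at $\xi_0$ is $M\cap\{|\tau|<3\}$. By transversality to the unit sphere, it has area $O(1/n)$. We claim that, uniformly in $\xi_0$,
$$F=\tau^2+o(1)\quad\text{on }\Sigma\cap\{|\tau|\le3\},\tag{5}$$
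$$F\ge2|\tau|\quad\text{at all regular points of }M\text{ with }|\tau|\ge3.\tag{6}$$

To prove this, let $g(\tau)$ be the expression for $F$ with $-z$ replaced by $E(\xi_0+\tau/n)$. For $\xi>0$ we have $E'=2\xi^{-3}E$ and $E''=(4\xi^{-6}-6\xi^{-4})E$. Thus $E''(\xi)/E''(\xi_0)=1+O(\ell^3/n)$ for $|\tau|\le3$. Taylor's theorem gives $g(\tau)=\tau^2+o(1)$ there, which is (5).

On the range $\xi\le1/(3\ell)$, the function $g$ is convex, with $g(0)=0$ and $g(\pm3)\ge6$. Hence $g(\tau)\ge2|\tau|$ for $|\tau|\ge3$ in this range. By (3) and (4), $F\ge g(\tau)$ at the regular points of $M$ in this range.

At a regular point of $M$ with $1/(3\ell)<\xi\le1$, we have $-z\ge\kappa e^{-9\ell^2-6\ell}$. The values of $E$, $E'$ and $E''$ at $\xi_0$ are all $O(\ell^6e^{-16\ell^2})$. So $F\ge e^{5\ell^2}\ge2n\ge2|\tau|$, which completes the proof of (6).

**Boxes.** In $(x,y,\tau)$-space, consider the two affinely independent *patterns*
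$$\{(a,c,1),\ (-a,c,-1),\ (-a,-c,1),\ (a,-c,-1)\}\qquad\text{and}\qquad\{(0,1,1),\ (0,-1,1)\}.$$
By continuity there is an absolute constant $\delta\in(0,1/2)$ with the following property. If each coordinate in a pattern changes by at most $\delta$, its points remain affinely independent. Moreover, any values within $3\delta$ of $1$ at these points are interpolated by a function
$$\lambda=1+\alpha_0+\alpha_1x+\alpha_2y+\alpha_3\tau,\qquad|\alpha_i|\le\tfrac1{10}.\tag{7}$$

Fix $0<\eta<\min\{\mu,\delta,a/4\}$ such that $S$ contains the planar $\eta$-neighborhood of $Y$. Given $r\in[n^{-1/2}\ell^2,s]$, put $\varepsilon=\eta r$. Define

- four *plate boxes* $\{P\in\Sigma:\ \|P-A_i\|\le\eta,\ |\tau-(-1)^{i+1}|\le\delta\}$, for $i=1,\dots,4$;
- two *thread boxes* $\{P\in\Sigma:\ n^{-3}\le x\le\varepsilon/4,\ \pm y>0,\ |\tau-1|\le\delta\}$.

On $\Sigma\cap\{|\tau|\le3\}$ we have $|z|\le e^{-9\ell^2}$ and $x^2+y^2=1-\xi-E(\xi)^2$. The projection of each box therefore contains an annular sector of radius $1-O(1/\ell)$ and radial width $\Omega(1/n)$. Its angle is $\Omega(1)$ for plate boxes and $\Omega(r)$ for thread boxes. So the boxes have area $\Omega(1/n)$ and $\Omega(r/n)$, respectively.

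The thread boxes lie in $J_{\varepsilon/2}$ and within distance $\eta$ of $U_\pm$. All boxes consist of regular points, so by (4) the map $\Psi$ sends them into the planar $\eta$-neighborhood of $Y$. They are therefore contained in $M$, and in the band.

**From boxes to simplices.** Write $L=L_n$. Say that the band *succeeds for plates* if $L$ has exactly one point in each plate box and no other point in the band. Define success for threads in the same way. We claim that, if all landmarks are regular, the landmarks $P_i$ in a successful band span a plate, respectively a thread, of $\mathrm{Del}(L)$.

By (5), the values $F(P_i)$ are within $3\delta$ of $1$. Choose $\lambda$ as in (7) with $\lambda(P_i)=F(P_i)$. The function $F-\lambda$ is an affine function of $P$ plus $\|P\|^2$ times the coefficient
$$\frac{2n^2E'(\xi_0)}{E''(\xi_0)}+\alpha_3n\ \ge\ n^2\xi_0^3-\frac n{10}\ >0.$$
So $\{F\le\lambda\}$ is a ball with the $P_i$ on its boundary. Every other landmark has $|\tau|\ge3$ and $|x|,|y|\le2$. By (6), it satisfies
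$$\lambda\le\tfrac32+\tfrac1{10}|\tau|<2|\tau|\le F,$$
and thus lies outside the ball. Hence the $P_i$ span a Delaunay cell.

It remains to check that, in the plate case, the four points are not coplanar. Their projections are not collinear, so coplanarity would make $z$ an affine function of $(x,y)$ on them. By the equation of the sphere, the same would hold for $\|P\|^2$, and hence for $\tau$. This contradicts their affine independence in $(x,y,\tau)$-space, and the claim follows.

**Counting.** Choose values of $\xi_0$ spaced $6/n$ apart, and group the resulting disjoint bands into $\Omega(n/\ell)$ consecutive pairs. On $\Sigma$, height is strictly decreasing in $\xi>0$, so simplices from different bands have disjoint height ranges. Call a pair *good* if the band with larger $\xi_0$ succeeds for plates and the other succeeds for threads. If all landmarks are regular, then $N+1$ good pairs give a stack of size $N$, after the lowest plate is dropped.

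First replace $L$ by a uniform Poisson process on $M$ with $n$ expected points. The probability that a band succeeds is the product of the expected counts in its boxes times $e^{-w}$, where $w=O(1)$ is the expected count in the band. Pairs are therefore good independently, each with probability $\Omega(r^2)$. By the Chernoff bound, there are $\Omega(r^2n/\ell)$ good pairs, except with probability
$$\exp\big(-\Omega(r^2n/\ell)\big)\le\exp\big(-\Omega(\ell^3)\big).$$
Conditioning the process to have exactly $n$ points gives $L_n$, and multiplies this bound by $O(\sqrt n)$. A union bound over the $O(\ell)$ radii $r=2^in^{-1/2}\ell^2\le s$, $i\ge0$, leaves a failure probability that is summable in $n$.

Two further events have summable failure probabilities.

- All landmarks are regular. By transversality, $M\cap\{|x|<n^{-3}\}$ has area $O(n^{-3})$, so this fails with probability $O(n^{-2})$.
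- Every point of $M$ is within distance $\eta n^{-1/2}\ell^2/2$ of $L$. Cover $M$ by $O(n)$ balls of half that radius centered on $M$. Each has probability mass $\Omega(\ell^4/n)$, so this fails with probability $O(n)e^{-\Omega(\ell^4)}$.

By the Borel–Cantelli lemma, almost surely all these events hold for all large $n$.

**Conclusion.** Let $r$ be one of the dyadic radii, and let $L\subset X\subset M$. We check the assumptions of Lemma 7. By (3),
$$\operatorname{dist}(Q,X)\ge1/\sqrt2-2\mu>s+2\eta.$$
Since $J\subset M\subset L_{\varepsilon/2}$ and $H\subset J_{\varepsilon/2}$, we have $H\subset L_\varepsilon$. This gives assumption 3, and also $H_\varepsilon\subset L_{2\varepsilon}\subset X_r$. Hence $\nu_1^{r,s}(X,L)=\Omega(r^2n/\ell)$. Monotonicity in $r$ extends the bound to the whole interval, at the cost of a factor of $4$. ∎

**General position.** The simplices of the stack have circumscribed balls that contain no other landmark, and the inequalities $4\eta<a$, $2\varepsilon<r$ and $\operatorname{dist}(Q,X)>s+2\eta$ are strict. So Lemma 7 still applies after any sufficiently small perturbation of the points, with slightly larger $\eta$ and $\varepsilon$. A diffeomorphism arbitrarily $C^2$-close to the identity puts $X$ in general position. It carries $M$ to a smooth sphere that contains the new points and whose reach is arbitrarily close to that of $M$ [10, Theorem 4.19].

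### A.5 Proof of Theorem 4

**A piecewise concave function.** For $p\in\operatorname{conv}(L)$, let $\lambda_v(p)$ be its barycentric coordinates in $\mathrm{Del}(L)$. Define the continuous functions
$$V(p)=\sum_v\lambda_v(p)\|v-p\|^2,\qquad G(p)=V(p)+\operatorname{dist}(p,X)^2.$$
Since $V(p)=\sum_v\lambda_v(p)\|v\|^2-\|p\|^2$, the quadratic terms cancel:
$$G(p)=\sum_v\lambda_v(p)\|v\|^2+\min_{x\in X}\big(\|x\|^2-2\langle p,x\rangle\big).$$
Thus $G$ is concave on every simplex.

Because $L\subset X$, we have $\operatorname{dist}(p,X)^2\le V(p)$. Also $V(p)\le\sum_v\lambda_v(p)\|v-o\|^2$ for every point $o$. Taking $o$ to be the center of the smallest ball around a simplex containing $p$ gives $V(p)\le R^2$. Therefore
$$2\operatorname{dist}(p,X)^2\le G(p)\le R^2+\operatorname{dist}(p,X)^2.\tag{8}$$

Put $t=R^2+(r+h)^2$, and let $K$ be the subcomplex of those simplices on which $G\le t$ everywhere. By (8) and $t\le2s^2$,
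$$\mathrm{Flood}_r(X,L)\subset K\subset\mathrm{Flood}_s(X,L),\qquad X_{r+h}\cap\operatorname{conv}(L)\subset\{G\le t\}.$$

**A retraction.** We show that $\{G\le t\}$ retracts onto $K$. All vertices belong to $K$, since $G$ vanishes on $L$. Remove the simplices outside $K$ one at a time, in order of decreasing dimension.

When $\sigma$ is removed, it is maximal in the remaining complex. The set $\sigma\cap\{G>t\}$ is nonempty, convex and open in $\sigma$, so it contains a relative interior point $o$. Project $\sigma\cap\{G\le t\}$ radially from $o$ to $\partial\sigma$. The image $p'$ of a point $p$ satisfies $G(p')\le t$, since otherwise convexity would put $p\in[o,p']$ in $\{G>t\}$. The projection fixes the points of $\partial\sigma$ in its domain, so it extends by the identity on the other simplices. The composition of these maps is the desired retraction.

**Conclusion.** Let $\zeta$ be a cycle of $\mathrm{Flood}_r(X,L)$ that bounds a singular chain in $X_r$. The nearest-point projection onto $\operatorname{conv}(L)$ is 1-Lipschitz and moves each point of $X$ by at most $h$. As observed in [2], it therefore maps $X_r$ into $X_{r+h}\cap\operatorname{conv}(L)$. Apply this projection to the chain, and then the retraction. Both maps fix $\zeta$, so $\zeta$ bounds in $K\subset\mathrm{Flood}_s(X,L)$.

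The last assertion follows because $s=r+(R+h)/\sqrt2$ satisfies $\sqrt2\,s\ge R+r+h$. ∎

### A.6 Proofs of Corollaries 5 and 6

**Corollary 5.** If $2s^2<1+r^2$, apply Theorem 3 with $X=L$ a subset of the unit ball in general position and close to $M$. Otherwise apply Theorem 4 with $h=0$ and $R\le1$. ∎

**Corollary 6(a).** By Theorem 4, every extra bar of $\mathrm{Flood}(L,L)$ in (F1) has length at most $R(L)/\sqrt2$. Matching these bars to the diagonal gives
$$d_B\big(\operatorname{dgm}_k(\mathrm{Flood}(L,L)),\operatorname{dgm}_k(L)\big)\le\frac{R(L)}{2\sqrt2}.$$
As in [1, 3], the claim now follows from (F2), (F3) and the triangle inequality. ∎

**Corollary 6(b).** Put $s=1/\sqrt2$, choose $r>0$ with $s-r>2\gamma$, and take $M$ from Theorem 3. Suppose that the bottleneck distance is less than $\gamma$. Then every Flood bar containing $[r,s]$ is matched to a bar of $\operatorname{dgm}_1(X)$ containing $[r+\gamma,s-\gamma]$. Hence
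$$\nu_1^{r,s}(X,L)\le\operatorname{rank}\big(H_1(X_{r+\gamma})\to H_1(X_{s-\gamma})\big).$$

Put $\varepsilon=(s-r-2\gamma)/4$, and fix a finite set $Z$ with $d_H(Z,M)\le\varepsilon$. If $d_H(X,M)\le\varepsilon$, then
$$X_{r+\gamma}\subset Z_{r+\gamma+2\varepsilon}\subset X_{s-\gamma}.$$
The rank is therefore at most $\dim H_1(Z_{r+\gamma+2\varepsilon})$, which is finite and independent of $X$ and $L$. For $X$ and $L$ sufficiently close to $M$, this contradicts Theorem 3. ∎
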